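\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\AD}{\mathsf{dim}}
\newcommand{\SOAR}{\mathsf{SOAR}}
\allowdisplaybreaks

\title{Learning to Match Online without a Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with actions that can be used only once. There are $T$ items, and $T$ requests arrive i.i.d.\ from an \emph{unknown} distribution. Each request must receive a remaining item on arrival, at a cost that is an arbitrary bounded function of the pair. For general costs, the near-optimal policy of \citet{ckkz} draws $\Theta(T^2)$ requests from a simulator. We give a polynomial-time rule that needs no simulator and no prior data, and whose regret is at most twice theirs on \emph{every} instance. We then show that a scale-sensitive dimension of the cost characterizes sublinear regret and determines the minimax regret up to one logarithm. Finally, for the quadratic cost with uniformly distributed items, we find the optimal leading constants. The optimal regret for requests known to be uniform is asymptotic to $\frac16\log T$ on the interval and to $\frac1{8\pi}\log^2T$ on the square. Not knowing the distribution exactly doubles both constants in the local minimax sense, and our rule attains the doubled constants.
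\end{abstract}

\section{Introduction}
In many sequential decision problems, taking an action uses it up. A platform that sends a provider to one customer cannot send the same provider to the next. \citet{ckkz} model this as \emph{feature-based dynamic matching}: requests and items are described by features, the cost of a match is a function of both, and every item may be different. They show that myopic policies can have linear regret. They also propose a policy, $\SOAR$, that simulates all future requests in each round and solves the resulting assignment problem. For the inner-product cost, its regret is optimal up to logarithmic factors.

This policy is given the request distribution in the form of a \emph{simulator}, which it calls $T(T-1)/2$ times. A learner who has only the requests themselves sees $T$ samples in total. Learning is understood in two special regimes. The first is online linear programming, where the resources have large capacities \citep{krtv,liye,bray}. The second is that of metric costs. There, \citet{ggpw} treated known distributions, \citet{lvy} used one sample per request in Euclidean space, and \citet{harada} removed the need for samples. Constant competitive ratios followed \citep{fankang,fmv}. These ratios are multiplicative, so they allow linear regret when the optimal cost is linear. Neither regime covers distinct items with a non-metric cost, such as the inner product.

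This paper answers the question of whether a simulator is needed for general costs, which to our knowledge was open. We also determine which costs can be learned at all, and exactly how much the unknown distribution adds to the regret in the basic quadratic models.

\paragraph{Problem formulation.} Let $\X$ be a space of requests, $\Y$ a space of items, and $c:\X\times\Y\to\R$ a known bounded cost. Nature chooses distributions $\mu$ on $\X$ and $\nu$ on $\Y$ and hides both. It draws items $y_1,\dots,y_T$ i.i.d.\ from $\nu$ and shows them to the learner. In round $t\in[T]$, an independent request $x_t\sim\mu$ arrives. The learner picks an index $j_t$ that it has not picked before, possibly at random, and pays $c(x_t,y_{j_t})$. As in \citet{ckkz}, the benchmark is the optimal transport cost $\OT(\mu,\nu)=\inf_\pi\int c\,d\pi$, where $\pi$ ranges over couplings of $\mu$ and $\nu$. The regret of an online rule $\Psi$ is
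\begin{equation}\label{eq:regret}
r_T(\Psi;\mu,\nu)=\E\left[\sum_{t=1}^Tc(x_t,y_{j_t})\right]-T\cdot\OT(\mu,\nu).
\end{equation}
We seek one efficient rule with small regret for all $\mu$ and $\nu$.

\subsection{Results and Techniques}
Our first result removes the simulator for every cost and every pair of distributions.

\begin{theorem}[Informal]\label{thm:informal}
There is a rule $\Phi$ that has no parameters, uses no prior samples, and solves one transportation linear program per round, such that $r_T(\Phi;\mu,\nu)\le2\,r_T(\SOAR;\mu,\nu)$ for all $c,\mu,\nu$. If the assignment dimension of $c$ at scale $\gamma$ has order $\gamma^{-p}$ with $p\ne2$, then the worst-case regret of $\Phi$ is $\Theta(T^{\max\{\frac12,1-\frac1p\}})$. No rule has a better order, even if it knows $\mu$ and $\nu$.
\end{theorem}

Thus every regret bound for $\SOAR$ holds without a simulator, up to a factor of two. This includes its fast rates for smooth distributions. With $T-1$ prior samples, the factor of two disappears as well.

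The rule lets past requests stand in for future ones. The apparent difficulty is that the same requests also decided which items are left. Handling this dependence by uniform convergence would cost order $\sqrt T$, which is too much for fast rates. We show that the dependence can be removed entirely. Our rule transports the empirical distribution of all requests seen so far, \emph{including the current one}, to the remaining items. The set of remaining items then stays uniformly distributed and independent of the \emph{unordered} past. This gives an exact formula for the regret (Theorem~\ref{thm:identity}).

Several ingredients have precedents. For a known distribution, \citet{hpz} and \citet{ggpw} consume the remaining items uniformly, and $\Phi$ is an empirical form of the Fair-Bias algorithm of the latter. The closest result without samples is that of \citet{harada}, who transfers the competitive ratio of Fair-Bias to unknown distributions for metric costs. \citet{wss} replace a simulator by past features in online prediction, and decouple those features by symmetry. \citet{krtv} re-solve on the observed requests and use the fact that the latest is a uniformly random one among them. Similar symmetry arguments underlie replica--surrogate matching \citep{hkm} and the independence of conformal $p$-values \citep{vgs}.

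\paragraph{Learnability.} Sublinear regret is possible if and only if the assignment dimension is finite at every scale. This remains true if the learner knows the distributions and is compared only with the best assignment in hindsight (Theorem~\ref{thm:learnable}).

\paragraph{Sharp constants.} Consider the quadratic cost with items uniform on $[0,1]^d$, where $d\in\{1,2\}$, and let
\[
L_1(T)=\frac16\log T,\qquad L_2(T)=\frac1{8\pi}\log^2T .
\]
We show that the optimal regret for requests known to be uniform is $(1+o(1))L_d(T)$. If $\mu$ is only known to be near uniform and $T^\beta$ prior samples are given, the optimal constant in front of $L_d(T)$ becomes $2-\beta^d$, and our rule attains it (Theorem~\ref{thm:sharp}). Logarithmic lower bounds were known for multisecretary problems \citep{bray}. To our knowledge, the constants here and the $\Omega(\log^2T)$ lower bound are new even for a known distribution.

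\section{Notation and Preliminaries}
The spaces $\X,\Y$ are standard Borel and $c$ is measurable. As usual, suprema over function classes are assumed measurable. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. Subscripts on constants list the parameters they depend on.

\paragraph{The bias of empirical transport.} Let $\mu^{(a)}$ and $\nu^{(b)}$ be the empirical measures of independent i.i.d.\ samples of sizes $a$ and $b$ from $\mu$ and $\nu$. Define
\[
\Delta(a,b)=\E\,\OT(\mu^{(a)},\nu^{(b)})-\OT(\mu,\nu).
\]
Adding a bounded function of $x$ alone, or of $y$ alone, to $c$ changes neither $\Delta$ nor the regret.

\begin{fact}\label{fact:mono}
The function $\Delta$ is nonnegative and nonincreasing in each argument.
\end{fact}
\begin{proof}
The mean of a random coupling of $\mu^{(a)}$ and $\nu^{(b)}$ is a coupling of $\mu$ and $\nu$, so $\Delta\ge0$. Monotonicity holds because $\OT$ is convex in each argument and an empirical measure is the average of its leave-one-out versions.
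\end{proof}

\paragraph{Regret in hindsight.} Let $\OPT_T$ be the minimum cost of a perfect matching between the realized requests and items. The \emph{hindsight regret} $\tilde r_T$ is defined as in \eqref{eq:regret}, with $\E\,\OPT_T$ as the benchmark. By Birkhoff's theorem, $\OPT_T/T$ is the transport cost between the two empirical measures. Hence
\begin{equation}\label{eq:hindsight}
0\le\tilde r_T(\Psi;\mu,\nu)=r_T(\Psi;\mu,\nu)-T\Delta(T,T)\le r_T(\Psi;\mu,\nu).
\end{equation}

\paragraph{The simulator benchmark.} When $k$ items remain, $\SOAR$ draws $k-1$ fresh requests from $\mu$. It matches these and the real request optimally to the $k$ items, breaking ties symmetrically, and serves the real request accordingly. By symmetry, the real request receives a uniformly random item and pays a $1/k$ share of the optimal cost in expectation. This gives the formula of \citet{ckkz}:
\begin{equation}\label{eq:soar}
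r_T(\SOAR;\mu,\nu)=\sum_{k=1}^T\Delta(k,k).
\end{equation}

\section{Regret Bounds for General Costs}\label{sec:general}
We measure the complexity of a cost by the size of the largest matching that is optimal by a margin.

\begin{definition}\label{def:dim}
Let $\gamma>0$. Pairs $(p_0,q_0),\dots,(p_m,q_m)\in\X\times\Y$ are \emph{$\gamma$-rigid} if there are reals $u_i,v_i$ such that the reduced costs $\bar c_{ij}=c(p_i,q_j)-u_i-v_j$ satisfy
\[
\bar c_{ii}=0\ \text{ for all }i,\qquad \bar c_{ij}\ge\gamma\ \text{ for all }i\ne j .
\]
The \emph{assignment dimension} $\AD_\gamma(c)$ is the supremum of the $m$ for which such pairs exist.
\end{definition}

The number $\AD_\gamma(c)+1$ is a margin version of the tropical rank \citep{dss}. In a rigid family, for $i\ne j$,
\begin{equation}\label{eq:cycle}
2\gamma\le\bar c_{ij}+\bar c_{ji}=c(p_i,q_j)+c(p_j,q_i)-c(p_i,q_i)-c(p_j,q_j).
\end{equation}
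In particular, the $p_i$ are distinct, the $q_i$ are distinct, and $\AD_\gamma(c)=0$ for $\gamma>2\|c\|_\infty$. The formal version of Theorem~\ref{thm:informal} is as follows.

\begin{theorem}\label{thm:main}
The rule $\Phi$ of Section~\ref{sec:exact} satisfies $r_T(\Phi;\mu,\nu)\le2\,r_T(\SOAR;\mu,\nu)$ for all $c,\mu,\nu,T$. Moreover, with $D_\gamma=\min\{\AD_\gamma(c),T\}$,
\[
\frac15\sup_{\gamma>0}\gamma\sqrt{TD_\gamma}\ \le\ \sup_{\mu,\nu}\inf_\Psi r_T(\Psi;\mu,\nu)\ \le\ \sup_{\mu,\nu}r_T(\Phi;\mu,\nu)\ \le\ C\int_0^\infty\!\sqrt{TD_\gamma}\,d\gamma .
\]
The two ends are within a factor $C\log(2T)$ of each other. If $\AD_\gamma(c)=\Theta(\gamma^{-p})$ as $\gamma\to0$, where $p>0$ and $p\ne2$, then both have order $T^{\max\{\frac12,1-\frac1p\}}$.
\end{theorem}

The infimum is inside the supremum, so the lower bound applies to rules that know $\mu$ and $\nu$.

\subsection{An Exact Formula for the Regret}\label{sec:exact}
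We allow the learner $N\ge0$ prior samples $x_{-N+1},\dots,x_0$, drawn i.i.d.\ from $\mu$ independently of everything else. Let $A_t=[T]\setminus\{j_1,\dots,j_{t-1}\}$ be the set of indices available in round $t$.

\paragraph{The assignment rule.} On receiving $x_t$, the rule $\Phi_N$ does the following.
\begin{itemize}
\item[1.] Form the empirical measure $\hat\mu_t$ of $x_{-N+1},\dots,x_t$.
\item[2.] Among couplings of $\hat\mu_t$ with the uniform distribution on $A_t$, find a coupling $\pi_t$ that minimizes $\sum_{x,j}\pi_t(x,j)c(x,y_j)$.
\item[3.] Choose $j_t=j$ with probability $\pi_t(x_t,j)/\hat\mu_t(\{x_t\})$.
\end{itemize}
Ties in step 2 must be broken without using the order of arrival. For example, one can take the optimal coupling of least Euclidean norm. For fixed items, $\pi_t$ is then a function of $(\hat\mu_t,A_t)$, and it can be computed in polynomial time. We write $\Phi=\Phi_0$.

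\paragraph{Analysis of the rule.} The set $A_t$ depends on the sequence of past requests. The next lemma shows that it is nevertheless independent of their empirical measure.

\begin{lemma}[Decoupling]\label{lem:decouple}
Fix any items $y_1,\dots,y_T$. For every $t\in[T]$:
\begin{itemize}
\item[(a)] $A_t$ is uniform over the subsets of $[T]$ of size $T-t+1$ and is independent of $\hat\mu_t$;
\item[(b)] given $(\hat\mu_t,A_t)$, the pair $(x_t,j_t)$ has law $\pi_t$.
\end{itemize}
\end{lemma}
\begin{proof}
We show by induction that $A_t$ is uniform and independent of $\hat\mu_{t-1}$, and obtain (a) and (b) along the way. The claim is trivial for $A_1=[T]$. (If $N=0$, regard $\hat\mu_0$ as a constant.)

Assume the claim for $t$. The fresh request $x_t$ is independent of $(\hat\mu_{t-1},A_t)$. So $A_t$ is independent of $(\hat\mu_{t-1},x_t)$, and hence of $(\hat\mu_t,x_t)$. This proves (a).

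The requests $x_{-N+1},\dots,x_t$ are exchangeable, so the conditional law of $x_t$ given $\hat\mu_t$ is $\hat\mu_t$. By the independence just shown, this remains true when we also condition on $A_t$. Step 3 then gives (b).

By (b), the index $j_t$ is uniform on $A_t$ given $(\hat\mu_t,A_t)$. By (a), the set $A_t$ is uniform given $\hat\mu_t$. Deleting a uniform element from a uniform subset leaves a uniform subset. So $A_{t+1}$ is uniform given $\hat\mu_t$, which is the claim for $t+1$.
\end{proof}

\begin{theorem}\label{thm:identity}
For all $c,\mu,\nu,T$ and $N\ge0$,
\begin{equation}\label{eq:identity}
r_T(\Phi_N;\mu,\nu)=\sum_{t=1}^T\Delta(N+t,\,T+1-t).
\end{equation}
This is at most $2\,r_T(\SOAR;\mu,\nu)$. If $N\ge T-1$, it is at most $r_T(\SOAR;\mu,\nu)$.
\end{theorem}
\begin{proof}
Let $\hat\nu_t$ be the empirical measure of $(y_j)_{j\in A_t}$. By Lemma~\ref{lem:decouple}(b), the expected cost in round $t$ is $\E\,\OT(\hat\mu_t,\hat\nu_t)$. By part (a), the conditional law of $(\hat\mu_t,A_t)$ given the items is a product law that does not depend on the items. So $\hat\mu_t$, $A_t$ and the list of items are mutually independent. It follows that $(\hat\mu_t,\hat\nu_t)$ has the law of $(\mu^{(N+t)},\nu^{(T+1-t)})$, which proves \eqref{eq:identity}.

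By Fact~\ref{fact:mono}, the $t$-th term is at most $\Delta(k,k)$ with $k=\min\{t,T+1-t\}$. Each $k$ arises at most twice. If $N\ge T-1$, we may take $k=T+1-t$ instead, and each $k$ arises once. Both claims now follow from \eqref{eq:soar}.
\end{proof}

\begin{remark}
The upper bounds also hold for an adversarial list of items, with $\nu$ its empirical measure. Indeed, let $k=|A_t|$. We can generate $k$ i.i.d.\ uniform indices in $[T]$ by drawing their pattern of coincidences and then filling its classes with distinct random elements of $A_t$. Given $A_t$, the mean of the empirical measure of these items is $\hat\nu_t$. By convexity of $\OT$, formula \eqref{eq:identity} holds with ``$\le$'' in place of equality.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}: from Bias to Dimension}
Consider the class of minimum costs when finitely many items are offered at prices $w_i$:
\[
\F=\Big\{x\mapsto\min_{i\in[m]}\big(c(x,q_i)+w_i\big):\ m\ge1,\ q_i\in\Y,\ w\in\R^m,\ \min_iw_i=0\Big\}.
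\]
Every $f\in\F$ takes values between $\inf c$ and $\sup c$. Let $\Rad_k(\F)=\sup_{x_1,\dots,x_k}\E\sup_{f\in\F}\sum_{i=1}^k\epsilon_if(x_i)$, where the $\epsilon_i$ are independent uniform signs. The next lemma is a form of the principle that empirical transport is governed by the complexity of just one side \citep{hsm}.

\begin{lemma}\label{lem:rad}
We have $\Delta(a,b)\le2\Rad_a(\F)/a+2\Rad_b(\F)/b$. Consequently,
\[
r_T(\Phi;\mu,\nu)\le4\sum_{k=1}^T\frac{\Rad_k(\F)}k .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be any coupling of $\mu$ and $\nu$. Draw $(x'_i,y_i)_{i\le b}$ i.i.d.\ from $\pi$, independently of $\mu^{(a)}$, and let $\nu^{(b)}$ be the empirical measure of the $y_i$. By linear programming duality, there is $w\in\R^b$ such that $f(x)=\min_i(c(x,y_i)+w_i)$ satisfies
\[
\OT(\mu^{(a)},\nu^{(b)})=\int f\,d\mu^{(a)}-\frac1b\sum_{i=1}^bw_i .
\]
After adding a constant to $w$, we have $f\in\F$. Since $-w_i\le c(x'_i,y_i)-f(x'_i)$,
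\[
\OT(\mu^{(a)},\nu^{(b)})\le\frac1b\sum_{i=1}^bc(x_i',y_i)+\sup_{f\in\F}\int f\,d(\mu^{(a)}-\mu)+\sup_{f\in\F}\left(\int f\,d\mu-\frac1b\sum_{i=1}^bf(x'_i)\right).
\]
The first term has mean $\int c\,d\pi$. By symmetrization, the other two have means at most $2\Rad_a(\F)/a$ and $2\Rad_b(\F)/b$. Take the infimum over $\pi$, and then apply \eqref{eq:identity}.
\end{proof}

Points $p_1,\dots,p_m$ are \emph{$\gamma$-shattered} by $\F$ if there is $u\in\R^m$ with the following property: for every $I\subset[m]$, some $f\in\F$ has $f(p_i)\le u_i$ for $i\in I$ and $f(p_i)\ge u_i+\gamma$ for $i\notin I$. Let $\fat_\gamma(\F)$ be the supremum of such $m$.

\begin{lemma}\label{lem:fat}
For every $\gamma>0$, we have $\fat_\gamma(\F)\le\AD_\gamma(c)+1$.
\end{lemma}
\begin{proof}
Let $p_1,\dots,p_m$ be shattered with witness $u$. For each $j$, take the function that realizes $I=\{j\}$, and let $(q_j,w_j)$ attain the minimum that defines its value at $p_j$. Then $c(p_j,q_j)+w_j\le u_j$, and $c(p_i,q_j)+w_j\ge u_i+\gamma$ for $i\ne j$. Set $v_j=c(p_j,q_j)-u_j\le-w_j$. This gives $\bar c_{jj}=0$ and $\bar c_{ij}\ge\gamma$, so the $m$ pairs $(p_j,q_j)$ are $\gamma$-rigid.
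\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The comparison with $\SOAR$ is in Theorem~\ref{thm:identity}, and the middle inequality is trivial.

\emph{Upper bound.} Let $\gamma_0=\sup\{\gamma:\AD_\gamma(c)\ge1\}$, with $\sup\emptyset=0$. Suppose that the right side of \eqref{eq:cycle} equals $s>0$ for some two pairs. Then these pairs are $s/2$-rigid, because $u,v$ can be chosen to make the two off-diagonal reduced costs equal. Exchanging the two items flips the sign of this expression, so its absolute value is always at most $2\gamma_0$. Fix $(p,q)$ and replace $c(x,y)$ by
\[
c(x,y)-c(x,q)-c(p,y)+c(p,q).
\]
This changes neither $\Delta$ nor the dimension, and now $|c|\le2\gamma_0$. Hence $\fat_\gamma(\F)=0$ for $\gamma>4\gamma_0$.

The combinatorial form of Dudley's inequality \citep[Section 6]{rv} states that, for any uniformly bounded class,
\[
\Rad_k(\F)\le C\sqrt k\int_0^\infty\sqrt{\min\{\fat_\gamma(\F),k\}}\,d\gamma .
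\]
(It is proved there for Gaussian averages, which dominate Rademacher averages up to a constant.) The integrand is nonincreasing, so the integral is at most four times its part over $(0,\gamma_0)$. On that interval, Lemma~\ref{lem:fat} gives $\fat_\gamma(\F)\le2\,\AD_\gamma(c)$. So $\Rad_k(\F)\le C\sqrt k\int_0^\infty\sqrt{D_\gamma}\,d\gamma$ for $k\le T$. The bound follows from Lemma~\ref{lem:rad} and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$.

\emph{Lower bound.} Suppose $D_\gamma\ge1$, and take $m=D_\gamma+1$ rigid pairs. Let $\mu$ and $\nu$ be uniform on the $p_i$ and on the $q_i$. Then $\OT(\mu,\nu)=\frac1m\sum_i(u_i+v_i)$, so the regret equals the expected total reduced cost. Let $Z_i$ be the number of requests equal to $p_i$ minus the number of items equal to $q_i$. Every assignment has reduced cost at least
\[
\gamma\sum_i\max\{Z_i,0\}=\frac\gamma2\sum_i|Z_i| .
\]
Each $Z_i$ is a sum of $T$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\sigma^2=\frac{2T}m(1-\frac1m)\ge\frac Tm\ge\frac12$, and $\E Z_i^4\le\sigma^2+3\sigma^4\le5\sigma^4$. H\"older's inequality gives $\E|Z_i|\ge\sigma^3/(\E Z_i^4)^{1/2}\ge\sigma/\sqrt5$. The regret is therefore at least $\gamma\sqrt{Tm}/5$.

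\emph{Comparison.} Let $G=\sup_\gamma\gamma\sqrt{D_\gamma}$. Then $\sqrt{D_\gamma}\le\min\{\sqrt T,G/\gamma\}$, and $D_\gamma=0$ for $\gamma>G$. So $\int_0^\infty\sqrt{D_\gamma}\,d\gamma\le G(1+\frac12\log T)$. Finally, suppose $\AD_\gamma(c)=\Theta(\gamma^{-p})$. If $p<2$, the integral is bounded, and a fixed $\gamma$ gives the matching lower bound. If $p>2$, split the integral at $\gamma=T^{-1/p}$ and use the same $\gamma$ in the lower bound.
\end{proof}

\subsection{Bounds for Special Costs}
The dimension is often easy to compute from \eqref{eq:cycle}.

\paragraph{Inner products.} Let $\X=\Y$ be a convex body in $\R^d$ and $c(x,y)=-\langle x,y\rangle$. For rigid pairs,
\[
2\gamma\le\langle p_i-p_j,\,q_i-q_j\rangle\le\Big|\frac{p_i+q_i}2-\frac{p_j+q_j}2\Big|^2 .
\]
So the midpoints are $\sqrt{2\gamma}$-separated. Conversely, any $\sqrt{2\gamma}$-separated points $p_i$ give a rigid family, with $q_i=p_i$ and $u_i=v_i=-|p_i|^2/2$. Thus $\AD_\gamma(c)+1$ is a packing number, of order $\gamma^{-d/2}$. The minimax regret is $\Theta(\sqrt T)$ for $d\le3$ and $\Theta(T^{1-2/d})$ for $d\ge5$, and $\Phi$ attains it. For $d=4$, our upper bound is $O(\sqrt T\log T)$ and our lower bound is $\Omega(\sqrt T)$.

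\paragraph{Compatibility costs.} Let $\Y$ be a family of subsets of $\X$ and $c(x,y)=1\{x\notin y\}$. Let $m$ be the largest size of an induced matching, meaning a family of pairs with $p_i\in q_j$ if and only if $i=j$. Then $\AD_1(c)\ge m-1$. For $f\in\F$ and $\tau\in[0,1)$, the set $\{f\le\tau\}$ is a union of members of $\Y$. These unions have VC dimension at most $m$, since cutting out the singletons of a shattered set yields an induced matching. Writing $f=\int_0^11\{f>\tau\}\,d\tau$ gives $\Rad_k(\F)\le C\sqrt{mk}$. So for $2\le m\le T$, the minimax regret is $\Theta(\sqrt{mT})$, and $\Phi$ attains it. The intervals of $[0,1]$ have VC dimension two but $m=\infty$, so a small VC dimension of $\Y$ does not suffice.

\section{Learnability against the Hindsight Optimum}
The lower bound in Theorem~\ref{thm:main} comes from fluctuations that also affect the best assignment in hindsight. We now show that the same dimension decides learnability when these fluctuations are not charged to the learner.

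\begin{theorem}\label{thm:learnable}
For a bounded cost $c$, the following are equivalent:
\begin{itemize}
\item[(a)] $\AD_\gamma(c)<\infty$ for all $\gamma>0$;
\item[(b)] $\sup_{\mu,\nu}r_T(\Phi;\mu,\nu)=o(T)$;
\item[(c)] $\sup_{\mu,\nu}\inf_\Psi\tilde r_T(\Psi;\mu,\nu)=o(T)$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} and dominated convergence show that (a) implies (b). By \eqref{eq:hindsight}, (b) implies (c). Suppose now that $\AD_\gamma(c)=\infty$ for some $\gamma$. Fix $T\ge5$ and let $m=8T$.

By \eqref{eq:cycle}, the off-diagonal reduced costs of a rigid family lie in $[\gamma,4\|c\|_\infty]$. Color each pair $i<j$ by $(\lfloor2\bar c_{ij}/\gamma\rfloor,\lfloor2\bar c_{ji}/\gamma\rfloor)$. The number of colors is bounded, so Ramsey's theorem gives a monochromatic rigid family of $m$ pairs. In this family, any two entries above the diagonal differ by at most $\gamma/2$, and likewise below it. We claim that
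\begin{equation}\label{eq:strict}
\bar c_{il}\le\bar c_{ij}+\bar c_{jl}-\gamma/2\qquad\text{whenever }j\notin\{i,l\}.
\end{equation}
This is clear if $i=l$. If $i<l$, then $i<j$ or $j<l$. The corresponding entry is at least $\bar c_{il}-\gamma/2$, and the other entry is at least $\gamma$. The case $i>l$ is symmetric.

Let $\mu$ and $\nu$ be uniform on these $p_i$ and $q_i$, and call $i$ the \emph{type} of $p_i$ and $q_i$. A match is \emph{exact} if the two types agree. Let $K$ be the number of types that occur among both the requests and the items. If an assignment has fewer than $K$ exact matches, then one of these types, say $j$, has none. So a request of type $j$ holds an item of type $l\ne j$, and an item of type $j$ is held by a request of type $i\ne j$. By \eqref{eq:strict}, exchanging these two items saves at least $\gamma/2$. The exchange adds one or two exact matches. Repeating it shows that an assignment with $M$ exact matches costs at least $\OPT_T+\gamma(K-M)/4$.

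In round $t$, at most $T-t+1$ types of item remain. So every online rule has
\[
\E M\le\sum_{t=1}^T\frac{T-t+1}m=\frac{T+1}{16}\le\frac{3T}{40}.
\]
On the other hand,
\[
\E K=m\Big(1-\big(1-\tfrac1m\big)^T\Big)^2\ge m\Big(\frac Tm-\frac{T^2}{2m^2}\Big)^2\ge\frac T{10}.
\]
Hence $\tilde r_T(\Psi;\mu,\nu)\ge\gamma T/160$ for every $\Psi$, and (c) fails.
\end{proof}

\section{Sharp Constants for the Quadratic Cost}\label{sec:sharp}
Let $c(x,y)=|x-y|^2$, which has the same regret as $-2\langle x,y\rangle$. The items are drawn from the uniform distribution $U$ on $\Omega=[0,1]^d$. For $\kappa\ge1$, let $\Pk_\kappa$ be the set of laws of $\nabla\psi(z)$, where $z\sim U$ and $\psi\in C^2(\Omega)$ satisfies $\kappa^{-1}I\preceq\nabla^2\psi\preceq\kappa I$. These laws have compact support, and $U\in\Pk_1$. Taking $\kappa$ close to $1$ gives a local minimax problem around $U$.

\begin{theorem}\label{thm:sharp}
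Let $d\in\{1,2\}$ and $\kappa\ge1$. Suppose that the number $N$ of prior samples satisfies $\log(N+1)/\log T\to\beta\in[0,1]$ as $T\to\infty$. Then:
\begin{itemize}
\item[(i)] $\sup_{\mu\in\Pk_\kappa}r_T(\Phi_N;\mu,U)\le\big(\kappa(2-\beta^d)+o(1)\big)L_d(T)$.
\item[(ii)] For every $\mu\in\Pk_\kappa$, every rule $\Psi$, even one that knows $\mu$, has $r_T(\Psi;\mu,U)\ge(\kappa^{-1}-o(1))L_d(T)$.
\item[(iii)] If $\kappa>1$, every rule $\Psi$ that is given $N$ prior samples but not $\mu$ has
\[
\sup_{\mu\in\Pk_\kappa}r_T(\Psi;\mu,U)\ge\big(2-\beta^d-o(1)\big)L_d(T).
\]
\end{itemize}
The same three statements hold for the hindsight regret $\tilde r_T$.
\end{theorem}

A learner who knows that $\mu=U$ can generate $N=T$ samples. So (i) and (ii) with $\kappa=1$ show that its optimal regret is $(1+o(1))L_d(T)$. For $N=0$ and $\kappa\downarrow1$, parts (i) and (iii) show that the optimal constant doubles and that $\Phi$ attains it.

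\paragraph{Reduction to uniform requests.} Let $W_2$ be the quadratic Wasserstein distance, and let $\omega_k=\E W_2^2(U^{(k)},U)$. We use the known results
\begin{equation}\label{eq:omega}
\omega_k=\frac1{6k}\quad(d=1),\qquad\qquad\omega_k=(1+o(1))\frac{\log k}{4\pi k}\quad(d=2),
\end{equation}
from \citet{bl} and \citet{ast} respectively. For $\mu\in\Pk_\kappa$, the map $\nabla\psi$ is injective. Let $G_\mu$ be its inverse and $z_t=G_\mu(x_t)$. The $z_t$ are i.i.d.\ with law $U$.

\begin{lemma}\label{lem:bregman}
For $\mu\in\Pk_\kappa$ and $\nu=U$, we have $\Delta(a,b)\le\kappa(\sqrt{\omega_a}+\sqrt{\omega_b})^2$. Moreover, every rule satisfies $r_T\ge\kappa^{-1}\sum_t\E|y_{j_t}-z_t|^2$.
\end{lemma}
\begin{proof}
Let $B(z,y)=2\big(\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle\big)$. By Taylor's theorem,
\[
\kappa^{-1}|y-z|^2\le B(z,y)\le\kappa|y-z|^2 .
\]
The difference $|\nabla\psi(z)-y|^2-B(z,y)$ is a function of $z$ plus a function of $y$. So we may compute $\Delta$ and $r_T$ with the cost $B$ and the requests $z_t$. The transport cost between $U$ and $U$ under $B$ is zero, which gives the second claim. It also gives $\Delta(a,b)\le\kappa\,\E W_2^2(U^{(a)},U^{(b)})$, for independent samples. The first claim follows from the triangle inequalities for $W_2$ and for the $L^2$ norm.
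\end{proof}

\paragraph{Two sources of regret.} Late in the game, the learner pays because few items remain. Early in the game, it pays because it does not know $G_\mu$. The next two lemmas quantify these effects, and they are proved in Appendices~\ref{app:deplete} and~\ref{app:estimate}.

For $j\in\mathbb{Z}_{\ge0}^d\setminus\{0\}$, let $\lambda_j=\pi^2|j|^2$, and let $H(\Lambda)=\sum_{j:\lambda_j\le\Lambda}\lambda_j^{-1}$. As $\Lambda\to\infty$, we have $H(\Lambda)\to\frac16$ for $d=1$ and $H(\Lambda)=\frac1{4\pi}\log\Lambda+O(1)$ for $d=2$. Hence, for fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:sumH}
\sum_{k=1}^n\frac{H(k^{1-\eta})}k=\big((1-\eta)^{d-1}+o(1)\big)L_d(n).
\end{equation}

\begin{lemma}[Depletion]\label{lem:deplete}
Let $d\in\{1,2\}$. Fix any $m$ items in $\Omega$, and let requests $z_1,\dots,z_m$ be i.i.d.\ from $U$. Every online rule satisfies
\[
\sum_{t=1}^m\E|y_{j_t}-z_t|^2\ge(1-o(1))L_d(m),
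\]
where the $o(1)$ term depends on neither the items nor the rule.
\end{lemma}

\begin{lemma}[Estimation]\label{lem:estimate}
Let $d\in\{1,2\}$, $\varepsilon\in(0,\frac18)$ and $\eta\in(0,1)$. There is $a_0$ such that, for every $n$, some prior on $\Pk_{1/(1-\varepsilon)}$ has the following property. Let $a_0\le a\le n$, draw $\mu$ from the prior, and draw $x_1,\dots,x_{a+1}$ i.i.d.\ from $\mu$. If $\hat y\in\Omega$ is any function of these samples and of independent randomness, then
\[
\E|\hat y-G_\mu(x_{a+1})|^2\ge(1-8\varepsilon)\frac{H(a^{1-\eta})}a .
\]
\end{lemma}

One prior serves all sample sizes $a$, so the bounds can be summed over rounds.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:identity} and Lemma~\ref{lem:bregman},
\[
\kappa^{-1}r_T(\Phi_N;\mu,U)\le\sum_{k=N+1}^{N+T}\omega_k+\sum_{k=1}^T\omega_k+2\sum_{t=1}^T\sqrt{\omega_{N+t}\,\omega_{T+1-t}} .
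\]
By \eqref{eq:omega}, the first two sums are $(1-\beta^d+o(1))L_d(T)$ and $(1+o(1))L_d(T)$. The third is $O(\log^{d-1}T)$, because $\sum_t(t(T+1-t))^{-1/2}=O(1)$. This proves (i). Part (ii) follows from Lemmas~\ref{lem:bregman} and~\ref{lem:deplete}, after conditioning on the items.

For (iii), take $\varepsilon$ small enough that $1/(1-\varepsilon)\le\kappa$. Draw $\mu$ from the prior of Lemma~\ref{lem:estimate} with $n=N+T$. For $t\le T/2$, apply that lemma with $a=N+t-1$ and $\hat y=y_{j_t}$, treating the items as independent randomness. We discard the boundedly many rounds with $a<a_0$. By \eqref{eq:sumH},
\[
\sum_{t\le T/2}\E|y_{j_t}-z_t|^2\ge\big((1-8\varepsilon)(1-\eta)^{d-1}(1-\beta^d)-o(1)\big)L_d(T).
\]
Next, condition on $\mu$, on the items, and on the history through round $\lfloor T/2\rfloor$. The remaining items are now fixed, the remaining $z_t$ are i.i.d.\ from $U$, and each $x_t$ is a fixed function of $z_t$. Lemma~\ref{lem:deplete} with $m=\lceil T/2\rceil$ gives
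\[
\sum_{t>T/2}\E|y_{j_t}-z_t|^2\ge(1-o(1))L_d(T).
\]
By Lemma~\ref{lem:bregman}, the regret averaged over the prior is at least $1-\varepsilon$ times the sum of these two bounds. Letting $T\to\infty$ and then $\varepsilon,\eta\to0$ proves (iii).

Finally, $T\Delta(T,T)\le4\kappa T\omega_T=o(L_d(T))$ uniformly over $\Pk_\kappa$. So \eqref{eq:hindsight} transfers all three statements to $\tilde r_T$.
\end{proof}

\begin{remark}
Two questions are left open. Theorem~\ref{thm:main} has a logarithmic gap at the critical exponent $p=2$, which includes inner products in dimension four. Also, we have determined the leading constant only for uniformly distributed items and $d\le2$.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:deplete}}\label{app:deplete}
Both appendices use the cosine basis. For $j\in\mathbb{Z}_{\ge0}^d\setminus\{0\}$, let $e_j$ be $\prod_i\cos(\pi j_ix_i)$, scaled to have unit norm in $L^2(\Omega)$. Then
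\[
\int_\Omega e_j=0,\qquad\int_\Omega e_ie_j=1\{i=j\},\qquad\int_\Omega\langle\nabla e_i,\nabla e_j\rangle=\lambda_j1\{i=j\}.
\]
Since $d\le2$, every partial derivative of $e_j$ of order $r\ge0$ is bounded by $2\lambda_j^{r/2}$. Also, at most $\Lambda$ indices have $\lambda_j\le\Lambda$.

We place prices on the items and let the prices evolve as a martingale. This is a form of martingale duality for dynamic programs \citep{bss}. The increments come from the linearization of optimal transport that \citet{clps} and \citet{ast} use for offline matching.

\paragraph{The prices.} Fix $\eta\in(0,1)$. Write $k_t=m-t+1$, and let $s_t=y_{j_t}$ be the item chosen in round $t$. Let $J_t=\{j:\lambda_j\le k_t^{1-\eta}\}$ if $k_t\ge m^\eta$, and let $J_t=\emptyset$ otherwise. Define
\[
g_t(x)=\frac1{k_t}\sum_{j\in J_t}\frac{e_j(z_t)e_j(x)}{\lambda_j},\qquad f_t=\sum_{r\le t}g_r,\qquad h_t=\sum_{j\in J_t}\frac1{\lambda_j},\qquad V=\sum_{t=1}^m\frac{h_t}{k_t}.
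\]
The random functions $g_t$ are independent and have mean zero at every point. By \eqref{eq:sumH},
\begin{equation}\label{eq:V}
V=\big((1-\eta)^{d-1}(1-\eta^d)+o(1)\big)L_d(m).
\end{equation}

\paragraph{The Hessians are small.} Fix $x\in\Omega$ and a second partial derivative. Applied to $g_r$ at $x$, this derivative is a centered random variable. Its absolute value is at most $4|J_r|/k_r\le4m^{-\eta^2}$. By orthonormality, its variance is at most $4|J_r|/k_r^2$. These variances sum to at most
\[
4\sum_{k\ge m^\eta}k^{-1-\eta}\le C_\eta m^{-\eta^2}.
\]
By Bernstein's inequality, a given entry of $\nabla^2f_t(x)$ exceeds $\eta/4$ in absolute value with probability at most $2\exp(-m^{\eta^2}/C_\eta)$.

The third derivatives of $f_t$ are always bounded by $4m^{3/2}$. Take a union bound over $t$, over the entries, and over a grid in $\Omega$ of mesh $m^{-2}$. For large $m$, this shows that the event
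\[
\mathcal{E}=\{\|\nabla^2f_t(x)\|_{\mathrm{op}}\le\eta\text{ for all }t\in[m]\text{ and }x\in\Omega\}
\]
fails with probability smaller than any fixed power of $1/m$.

On $\mathcal{E}$, Taylor's theorem gives, for all $z,s\in\Omega$,
\[
2\big(f_t(z)-f_t(s)\big)\le2\langle\nabla f_t(z),z-s\rangle+\eta|z-s|^2\le|\nabla f_t(z)|^2+(1+\eta)|z-s|^2 .
\]
We always have $|f_t|,|\nabla f_t|\le Cm$, so the complement of $\mathcal{E}$ contributes $o(1)$ in expectation. Therefore
\begin{equation}\label{eq:dual}
(1+\eta)\sum_t\E|z_t-s_t|^2\ge2\sum_t\E f_t(z_t)-2\sum_t\E f_t(s_t)-\sum_t\E|\nabla f_t(z_t)|^2-o(1).
\end{equation}

\paragraph{The three sums.} First, $f_{t-1}$ is centered and independent of $z_t$. So $\E f_t(z_t)=\E g_t(z_t)=h_t/k_t$, and the first sum equals $V$.

Second, the rule is online, so $s_t$ is independent of $g_r$ for $r>t$. Hence $\E f_t(s_t)=\E f_m(s_t)$. Every item is used exactly once, and the items are fixed. It follows that
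\[
\sum_t\E f_t(s_t)=\E\sum_tf_m(s_t)=\sum_{i=1}^m\E f_m(y_i)=0 .
\]

Third, the cross terms in $\E|\nabla f_t(z_t)|^2$ vanish, because each $g_r$ with $r<t$ is centered and independent of all other requests. Orthogonality of the $\nabla e_j$ gives
\[
\E|\nabla f_t(z_t)|^2=\sum_{r<t}\frac{h_r}{k_r^2}+\E|\nabla g_t(z_t)|^2 .
\]
Summed over $t$, the first part is $\sum_r(k_r-1)h_r/k_r^2\le V$. For the second part, Cauchy--Schwarz gives
\[
|\nabla g_t|^2\le\frac C{k_t^2}\Big(\sum_{j\in J_t}\lambda_j^{-1/2}\Big)^2\le\frac{C|J_t|h_t}{k_t^2}\le Ck_t^{-1-\eta}\log(2k_t),
\]
and these terms sum to at most $C_\eta$.

So the right side of \eqref{eq:dual} is at least $V-C_\eta$ for large $m$. None of the error terms depends on the items or on the rule. The lemma follows from \eqref{eq:V}, since $\eta$ is arbitrary.\qed

\section{Proof of Lemma~\ref{lem:estimate}}\label{app:estimate}
We perturb the uniform density at many frequencies at once, and apply the van Trees argument \citep{gl} to each frequency.

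\paragraph{Transport maps near the identity.} Let $\alpha=\eta/2$. For $r\in\{0,2\}$, let $E^r$ be the Banach space of $C^{r,\alpha}$ functions on $\R^d$ that are even and $2$-periodic in each coordinate and integrate to zero over $\Omega$. We write $\|\cdot\|$ for the norm of $E^0$. Consider
\[
M(u)=\det(I+\nabla^2u)-1 .
\]
This equals $u''$ for $d=1$ and $\operatorname{tr}\nabla^2u+\det\nabla^2u$ for $d=2$. In the latter case, $\det\nabla^2u$ is even, and it integrates to zero by Parseval's identity. So $M$ is a smooth map from $E^2$ to $E^0$. Its derivative at $0$ is the Laplacian, which is an isomorphism by Schauder theory on the torus.

By the inverse function theorem, there are $\rho>0$ and a $C^1$ map $h\mapsto u_h$ from $\{h\in E^0:\|h\|<\rho\}$ to $E^2$ such that, everywhere,
\[
\det(I+\nabla^2u_h)=1+h,\qquad\|\nabla^2u_h\|_{\mathrm{op}}\le\varepsilon,\qquad|h|\le\varepsilon .
\]
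The map $G_h(x)=x+\nabla u_h(x)$ is the gradient of a strongly convex $C^2$ function, so it is a diffeomorphism of $\R^d$. Its $i$-th coordinate is strictly increasing in $x_i$. By the symmetries of $u_h$, this coordinate equals $x_i$ when $x_i\in\{0,1\}$. Hence $G_h(\Omega)=\Omega$.

By change of variables, $G_h$ maps the law $\mu_h$ with density $1+h$ on $\Omega$ to $U$. The inverse of $G_h$ is the gradient of the convex conjugate, whose Hessian has eigenvalues in $[\frac1{1+\varepsilon},\frac1{1-\varepsilon}]$. Therefore $\mu_h\in\Pk_{1/(1-\varepsilon)}$ and $G_{\mu_h}=G_h$.

\paragraph{Sensitivity of the map.} The vector fields $v_j=-\nabla e_j/\sqrt{\lambda_j}$ are orthonormal in $L^2(\Omega;\R^d)$. Let $w\in E^2$ be the derivative of $u_h$ with respect to $h$ in the direction $e_j$. We claim that
\begin{equation}\label{eq:sens}
\langle\nabla w,v_j\rangle_{L^2}\ge(1-2\varepsilon)\lambda_j^{-1/2}.
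\end{equation}
Let $K$ be the cofactor matrix of $I+\nabla^2u_h$, with $K=1$ if $d=1$. Then $\|K-I\|_{\mathrm{op}}\le\varepsilon$. Differentiating $M(u_h)=h$ gives $\operatorname{tr}(K\nabla^2w)=e_j$.

The rows of the cofactor matrix of a smooth Hessian are divergence-free. Approximating $u_h$ in $C^2$ by smooth functions and integrating by parts on the torus, we obtain
\[
\int_\Omega\langle K\nabla w,\nabla\phi\rangle=-\int_\Omega e_j\phi\qquad\text{for all }\phi\in E^2 .
\]
The function $w_0=-e_j/\lambda_j$ satisfies the same identity with $I$ in place of $K$. Subtract the two identities and take $\phi=w-w_0$. This gives $\int_\Omega\langle K\nabla\phi,\nabla\phi\rangle=\int_\Omega\langle(I-K)\nabla w_0,\nabla\phi\rangle$, and hence
\[
(1-\varepsilon)\|\nabla(w-w_0)\|_{L^2}\le\varepsilon\|\nabla w_0\|_{L^2}.
\]
Since $\nabla w_0=\lambda_j^{-1/2}v_j$, inequality \eqref{eq:sens} follows.

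\paragraph{The prior.} Let $J=\{j:\lambda_j\le n\}$, and let $h_\theta=\sum_{j\in J}\theta_je_j$ for $\theta\in\R^J$. Let $\varphi$ be the density of independent Gaussians $\theta_j\sim\mathcal{N}(0,\sigma_j^2)$, where $\sigma_j^2=\tau^2\lambda_j^{-1-\eta}$. We have
\[
|e_j(x)-e_j(x')|^2\le C\min\{1,\lambda_j|x-x'|^2\}\le C(\lambda_j|x-x'|^2)^{3\eta/4}.
\]
The series $\sum_j\lambda_j^{-1-\eta/4}$ converges for $d\le2$. So
\[
\E_\varphi|h_\theta(x)-h_\theta(x')|^2\le C_\eta\tau^2|x-x'|^{3\eta/2}.
\]
The increments are Gaussian, $\alpha<3\eta/4$, and $h_\theta$ integrates to zero. Kolmogorov's continuity theorem, applied with a high moment, gives $\E_\varphi\|h_\theta\|\le C_\eta\tau$ uniformly in $n$. Fix $\tau>0$ so that this bound is at most $\rho/4$. Define
\[
\chi(\theta)=\max\{0,\,1-2\|h_\theta\|/\rho\},\qquad q=\frac{\chi^2\varphi}{\E_\varphi\chi^2}.
\]
Here $\E_\varphi\chi^2\ge(\E_\varphi\chi)^2\ge\frac14$. Our prior is the law of $\mu_{h_\theta}$ for $\theta\sim q$.

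The density $q$ is Lipschitz and is supported on the compact set $\{\|h_\theta\|\le\rho/2\}$. Almost everywhere, $|\partial_j\chi|\le2\|e_j\|/\rho\le C\sqrt{\lambda_j}/\rho$. So the Fisher information of $q$ in coordinate $j$ satisfies
\begin{equation}\label{eq:fisher}
I_j=4\int(\partial_j\sqrt q)^2\le32\,\E_\varphi(\partial_j\chi)^2+\frac8{\sigma_j^2}\le C_{\varepsilon,\eta}\lambda_j^{1+\eta}.
\end{equation}

\paragraph{The Bayes risk.} Given $x_1,\dots,x_a$ and the independent randomness, write $\hat y=\hat G(x_{a+1})$ for a function $\hat G:\Omega\to\Omega$. Let $\hat\xi_j=\langle\hat G,v_j\rangle_{L^2}$ and $\xi_j(\theta)=\langle G_{h_\theta},v_j\rangle_{L^2}$. Given $\theta$, the density of $x_{a+1}$ is at least $1-\varepsilon$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\E|\hat y-G_\mu(x_{a+1})|^2\ge(1-\varepsilon)\sum_{j\in J}\E\big(\hat\xi_j-\xi_j(\theta)\big)^2 .
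\end{equation}
The score of the joint density of $(\theta,x_1,\dots,x_a)$ in coordinate $\theta_j$ is
\[
S_j=\partial_j\log q(\theta)+\sum_{i=1}^a\frac{e_j(x_i)}{1+h_\theta(x_i)} .
\]
Given $\theta$, the terms of the sum are independent and centered, each with variance at most $1/(1-\varepsilon)$. So $\E S_j^2\le I_j+a/(1-\varepsilon)$.

Since $q$ is Lipschitz with compact support, we can integrate by parts in $\theta_j$. Together with \eqref{eq:sens}, this gives
\[
\E\big[(\hat\xi_j-\xi_j)S_j\big]=\E\,\partial_j\xi_j\ge(1-2\varepsilon)\lambda_j^{-1/2}.
\]
Suppose $\lambda_j\le a^{1-\eta}$. Then $j\in J$, and \eqref{eq:fisher} gives $I_j\le C_{\varepsilon,\eta}a^{1-\eta^2}$. This is at most $\varepsilon a$ once $a\ge a_0(\varepsilon,\eta)$, and then $\E S_j^2\le(1+3\varepsilon)a$. By Cauchy--Schwarz,
\[
\E\big(\hat\xi_j-\xi_j\big)^2\ge\frac{(1-2\varepsilon)^2}{(1+3\varepsilon)\,a\lambda_j}.
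\]
Sum over these $j$ in \eqref{eq:bessel}. The lemma follows because $(1-\varepsilon)(1-2\varepsilon)^2/(1+3\varepsilon)\ge1-8\varepsilon$.\qed

\end{document}
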